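\documentclass[12pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\numberwithin{equation}{section}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\R}{\mathbf{R}}
\newcommand{\Z}{\mathbf{Z}}
\newcommand{\E}{\mathbf{E}}
\newcommand{\Prob}{\mathbf{P}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\Var}{Var}

\begin{document}

\title{Asymptotic isoperimetry and extremal Lipschitz functions for stationary FKG fields with finite susceptibility}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We prove an asymptotic form of Harper's isoperimetric theorem for dependent bits. Let $\sigma^2$ be the variance of the number of ones. For sets of fixed measure and enlargements of order $\sigma$, Hamming balls are asymptotically optimal and the profile is Gaussian in two settings. The first consists of the finite marginals of any stationary binary field with the FKG lattice condition and finite, nonzero susceptibility. No mixing is assumed. The second consists of Ising ferromagnets in arbitrary external fields, with bounded interaction per site and zero-field susceptibility $o(\sqrt{\sigma})$. As corollaries we cover the plus state of the Ising model on $\Z^d$ at every non-critical point, and the critical model with free boundary conditions for $d\geq7$. In all these spaces we find the limit of the optimal deviation from the mean bound
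$$
D(x\sigma)=\sup_{f\ 1\text{-Lipschitz}}\mu\{f-\mu(f)\geq x\sigma\},\qquad x>0,
$$
and show that it is asymptotically attained by negative distances to balls.
\end{abstract}

\section{Introduction}

We begin with Harper's theorem \cite{harper}. Let $V$ be a set of $n$ sites and equip $\{0,1\}^V$ with the Hamming distance $d$. Write
$$
S(u)=\sum_{i\in V}u_i,\qquad B_k=\{S\leq k\},\qquad A^r=\{u:d(u,A)\leq r\}.
$$
If $\mu$ is uniform and $\mu(A)\geq\mu(B_k)$, then $\mu(A^r)\geq\mu(B_k^r)$ for all $r$. Dzindzalieta \cite{dz} showed that whenever the isoperimetric problem has solutions which do not depend on $r$, they also determine
$$
D(x)=\sup_{f\in\F}\mu\{f-\mu(f)\geq x\}.
$$
Here $\F$ is the class of $1$-Lipschitz functions and $\mu(f)$ is the mean. His discrete examples are all product measures.

For interacting bits, such as the spins of the Ising model, the compressions behind these examples no longer preserve the measure. Many concentration inequalities are known in this setting (see Section 2), but they identify neither the isoperimetric profile nor the extremal sets.

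\bigskip

In this paper we find both, at the scale of the central limit theorem, for two classes of ferromagnetic measures. Let $X=(X_i)_{i\in V}$ have law $\mu$, and put
$$
C_{ij}=\Cov(X_i,X_j),\qquad \sigma^2=\Var S=\sum_{i,j}C_{ij}.
$$
We always assume $\sigma>0$. Let $Z$ be a standard normal variable with density $\varphi$ and distribution function $\Phi$. The \emph{defect} $\eta(\mu)$ is the infimum of the numbers $\eta\in(0,1]$ for which
\begin{equation}\label{iso}
\mu(A^r)\geq\Phi\Big(\Phi^{-1}\big(\mu(A)-\eta\big)+\frac r\sigma\Big)-\eta
\qquad\text{whenever }\mu(A)>\eta,\ r\geq0,
\end{equation}
and
\begin{equation}\label{clt}
\big|\mu\{S-\mu(S)\leq x\sigma\}-\Phi(x)\big|\leq\eta\qquad\text{for all }x\in\R.
\end{equation}
Inequality \eqref{iso} is the Gaussian isoperimetric inequality up to an error $\eta$. Inequality \eqref{clt} says that balls nearly attain it.

We call $\mu$ \emph{monotone} if it satisfies the FKG lattice condition
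$$
\mu(u\vee v)\,\mu(u\wedge v)\geq\mu(u)\,\mu(v).
$$
Theorem~\ref{fkg} bounds the defect of a monotone measure in terms of its covariance matrix alone. In particular, for stationary monotone fields the condition $0<\sum_iC_{0i}<\infty$ of Newman's central limit theorem \cite{newman80} already gives the sharp isoperimetric inequality in the limit. Theorem~\ref{ising} treats Ising ferromagnets and allows the susceptibility to diverge slowly enough. Theorem~\ref{dev} then gives the limit of $D$ and all limit laws of Lipschitz functions. The results are not exact for finite $n$, and \eqref{iso} says nothing about sets of measure below $\eta$.

\bigskip

We use stochastic localization \cite{eldan}, in its filtering form \cite{eam}. Observe $X$ through $Y_t=tX+\beta_t$, where $\beta$ is an independent standard Brownian motion in $\R^V$. The conditional law of $X$ given $(Y_s)_{s\leq t}$ is
$$
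\mu_t(u)\ \propto\ \mu(u)\exp\big(Y_t\cdot u-tS(u)/2\big).
$$
Thus $\mu_t$ is $\mu$ in a random external field. Write $\Cov_t$ for covariance under $\mu_t$. The process $W_t=Y_t-\int_0^t\mu_s(X)\,ds$ is a Brownian motion in the filtration of $Y$, and for every function $g$ on the cube
$$
d\mu_t(g)=\Cov_t(g,X)\cdot dW_t,\qquad \mu_t(g)\to g(X)\quad\text{as }t\to\infty .
$$
Let $\Gamma_t$ be the covariance matrix of $\mu_t$, and set
$$
b_t=\Cov_t(S,X)=\Gamma_t\mathbf 1,\qquad Q_t=\int_0^t|b_s|^2ds,\qquad Q=Q_\infty,
$$
where $|\cdot|$ is the Euclidean norm. It\^o's isometry gives
\begin{equation}\label{isometry}
C=\E\int_0^\infty\Gamma_t^2\,dt,\qquad \E Q=\sigma^2.
\end{equation}
For $\mathcal E\subset V\times V$ put $q_t(u)=\sum_{(j,k)\in\mathcal E}(u_j-\mu_t(X_j))(u_k-\mu_t(X_k))$. Applying It\^o's formula to $\Gamma_t$, which tends to $0$, we get
\begin{equation}\label{qv}
\int_0^\infty\sum_{(j,k)\in\mathcal E}(\Gamma_t^2)_{jk}\,dt
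=\sum_{(j,k)\in\mathcal E}C_{jk}+\int_0^\infty\Cov_t(q_t,X)\cdot dW_t .
\end{equation}
For $\mathcal E=V\times V$ the left side equals $Q$.

\bigskip

Our first theorem applies to any measure on the cube. It says that the defect is small if $Q$ is nearly constant and covariances nearly obey a chain rule. Its proof adapts the martingale proof of Bobkov's inequality \cite{bobkov97} due to Capitaine, Hsu and Ledoux \cite{chl} and to Barthe and Maurey \cite{bm}. In this section $c$ denotes absolute constants.

\begin{theorem}\label{general}
Let $\delta>0$. Suppose that
\begin{equation}\label{H1}
\E|Q-\sigma^2|\leq\delta\sigma^2 .
\end{equation}
Suppose also that for all $f\in\F$ and all $\psi\in C^2(\R)$ with $|\psi'|\leq L_1$ and $|\psi''|\leq L_2$, the process
$$
e_t=\Big(\big|\Cov_t(\psi(f),X)\big|-\mu_t\big(|\psi'(f)|\big)\,|b_t|\Big)_+
$$
satisfies
\begin{equation}\label{H2}
\Big(\E\int_0^\infty e_t^2\,dt\Big)^{1/2}\leq\delta\,(L_1\sigma+L_2\sigma^2).
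\end{equation}
Then $\eta(\mu)\leq c\,\delta^{1/10}$.
\end{theorem}

\begin{proof}
Put $\eps=\delta^{2/7}$. We may assume $\eps\leq1/400$, since $\eta(\mu)\leq1$. Let $I=\varphi\circ\Phi^{-1}$, so that $II''=-1$. Fix $f\in\F$ and $x\in\R$, and define
$$
z=\frac{x\sigma-f}{\eps\sigma},\qquad F=\Phi(z),\qquad H=\frac{\varphi(z)}{\eps\sigma}.
$$
Then $F=\psi(f)$ and $H=|\psi'(f)|$, with $L_1\sigma\leq\eps^{-1}$ and $L_2\sigma^2\leq\eps^{-2}$. The function
$$
G(x)=\mu(F)=\Prob\{f(X)/\sigma+\eps Z\leq x\},
$$
with $Z$ independent of $X$, has derivative $G'(x)=\mu(\varphi(z))/\eps$.

Consider the martingales $M_t=\mu_t(F)$ and $N_t=\mu_t(H)$, and write $dM=a\cdot dW$ and $dN=w\cdot dW$. Put $R_t=(1+\eps)Q_t$ and
$$
\Psi_t=\Big(I(M_t)^2+R_tN_t^2+(1+\eps^{-1})\int_0^te_s^2\,ds\Big)^{1/2}.
$$
The process $M$ stays in a compact subset of $(0,1)$, so $\Psi$ is bounded away from zero. By It\^o's formula, $2\Psi$ times the drift of $\Psi$ equals
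$$
\Big[I'^2|a|^2+R|w|^2-\frac{|II'a+RNw|^2}{\Psi^2}\Big]
+\Big[(1+\eps)N^2|b|^2+(1+\eps^{-1})e^2-|a|^2\Big].
$$
The first bracket is nonnegative by the Cauchy--Schwarz inequality, because $\Psi^2\geq I^2+RN^2$. The second is nonnegative because $|a|\leq N|b|+e$. Since $\sup_t\Psi_t$ is integrable, $\Psi_0\leq\E\Psi_\infty$.

Now $\Psi_0=I(G(x))$ and $I(F)=\varphi(z)$. Using $\sqrt Q/\sigma\leq1+|Q/\sigma^2-1|$, we find
$$
\Psi_\infty\leq\varphi(z)+(1+\eps)\frac{\varphi(z)}{\eps}\Big(1+\Big|\frac Q{\sigma^2}-1\Big|\Big)
+\Big(\frac2\eps\int_0^\infty e_t^2\,dt\Big)^{1/2},
$$
where $z$ is evaluated at $X$. Therefore \eqref{H1} and \eqref{H2} give
\begin{equation}\label{ode}
I(G)\leq(1+2\eps)G'+4\delta\eps^{-5/2}=(1+2\eps)G'+4\eps .
\end{equation}

Let $\gamma=\Phi^{-1}(G)$ and $\ell=-\Phi^{-1}(\sqrt\eps)\leq\sqrt{\log(1/\eps)}$. Where $|\gamma|\leq\ell$ we have $I(G)\geq\sqrt\eps/2$, so \eqref{ode} gives $\gamma'\geq1-10\sqrt\eps\geq1/2$. Take $x\leq x'$ with $G(x)\geq\sqrt\eps$. Either $G(x')\geq1-\sqrt\eps$, or else $x'-x\leq4\ell$ and
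$$
\gamma(x')\geq\gamma(x)+x'-x-40\ell\sqrt\eps .
$$
In both cases
\begin{equation}\label{integrated}
G(x')\geq\Phi\big(\Phi^{-1}(G(x))+x'-x\big)-c\sqrt{\eps\log(1/\eps)} .
\end{equation}
Choose $f=d(\cdot,A)$, $x=\sqrt\eps$ and $x'=r/\sigma-\sqrt\eps$. As $\Prob\{Z>\eps^{-1/2}\}\leq\eps$, we have $G(x)\geq\mu(A)-\eps$ and $G(x')\leq\mu(A^r)+\eps$. So for $r\geq2\sqrt\eps\,\sigma$, inequality \eqref{integrated} yields \eqref{iso} with $\eta=c\eps^{7/20}=c\delta^{1/10}$. For smaller $r$, \eqref{iso} follows from $\mu(A^r)\geq\mu(A)$.

Finally, by the Dambis--Dubins--Schwarz theorem, $S(X)-\mu(S)=\tilde\beta_Q$ for a Brownian motion $\tilde\beta$, in a filtration for which $Q$ is a stopping time. Hence
$$
\E(\tilde\beta_Q-\tilde\beta_{\sigma^2})^2=\E|Q-\sigma^2|\leq\delta\sigma^2 .
$$
Chebyshev's inequality now gives \eqref{clt} with error $c\delta^{1/3}$.
\end{proof}

\bigskip

We shall need the following standard facts about a monotone measure $\nu$ \cite{fkg,holley,kr}. Increasing functions are nonnegatively correlated. Monotonicity is preserved by taking marginals, by conditioning on coordinates and by adding external fields. If $a\geq a'$ are possible values of $X_K$, $K\subset V$, then $\nu(\cdot\,|X_K=a)$ and $\nu(\cdot\,|X_K=a')$ have a coupling in which the first configuration dominates the second.

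If $g$ is $L$-Lipschitz, then $LS+g$ and $LS-g$ are increasing. As in Newman's work \cite{newman80,newman83}, it follows that
\begin{equation}\label{newman}
|\Cov_\nu(g,X_i)|\leq L\Cov_\nu(S,X_i),\qquad \Var_\nu g\leq L^2\Var_\nu S .
\end{equation}

To measure how much of the covariance is carried by small entries, set
$$
\omega(s)=\max_{j\in V}\sum_{k\in V}\min(C_{jk},s),\qquad s>0.
$$
The next theorem is the first of our two main results.

\begin{theorem}\label{fkg}
For every monotone measure $\mu$ and every $s>0$,
$$
\eta(\mu)\leq c\left(\frac{\big(1+\omega(s)/s\big)^2+\sqrt{n\,\omega(\omega(s))}}{\sigma}\right)^{1/10}.
$$
\end{theorem}

\begin{proof}
Denote the fraction by $\delta_0$ and assume, as we may, that $\delta_0\leq1$. We verify the hypotheses of Theorem~\ref{general} with $\delta=3\delta_0$. Put
$$
m=1+\omega(s)/s,\qquad K(i)=\{i\}\cup\{j:C_{ij}\geq s\}.
$$
The relation $j\in K(i)$ is symmetric, $|K(i)|\leq m$, and $\sum_{j\notin K(i)}C_{ij}\leq\omega(s)$. Also $\omega(s)\leq\omega(\omega(s))$. This is clear if $\omega(s)\geq s$. Otherwise $\omega(s)$ is the largest row sum of $C$, and the two sides are equal. Each $\mu_t$ is monotone, so the entries of $\Gamma_t$ are nonnegative.

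\medskip
\emph{Proof of \eqref{H1}.} Use \eqref{qv} with $\mathcal E=\{(j,k):k\in K(j)\}$, and call its left side $Q'$. The function $q_t$ is $2m$-Lipschitz, so $|\Cov_t(q_t,X)|\leq2m|b_t|$ by \eqref{newman}. Hence $\Var Q'\leq4m^2\sigma^2$. The difference $Q-Q'$ is nonnegative, and by \eqref{isometry} its mean is at most $n\omega(s)$. Thus
$$
\E|Q-\sigma^2|\leq2m\sigma+2n\omega(s)\leq2\delta_0\sigma^2 .
$$

\medskip
\emph{Proof of \eqref{H2}.} Fix $t$ and write $\nu=\mu_t$, $b=b_t$, $F=\psi(f)$ and $H=|\psi'(f)|$. Note that $H$ is $L_2$-Lipschitz. Fix a site $i$ with $v_i=\Var_\nu X_i>0$, and put $K=K(i)$ and $h(a)=\nu(H\,|X_K=a)$. We first show that
\begin{equation}\label{reveal}
\nu\big(|h(X_K)-\nu(H)|\big)\leq2L_2\sum_{j\in K}b_j .
\end{equation}
Reveal the coordinates in $K$ one by one. Let $\nu'$ be the conditional law just before $X_j$ is revealed. At this step the conditional mean of $H$ changes by an amount whose expected absolute value is
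$$
2|\Cov_{\nu'}(H,X_j)|\leq2L_2\Cov_{\nu'}(S,X_j).
$$
Both $\nu'(S)$ and $\nu'(X_j)$ are increasing in the coordinates already revealed, so they are nonnegatively correlated. Hence the average of $\Cov_{\nu'}(S,X_j)$ is at most $b_j$, and \eqref{reveal} follows.

Next we couple $X^+\sim\nu(\cdot\,|X_i=1)$ and $X^-\sim\nu(\cdot\,|X_i=0)$ in two stages. First sample $X^+_K\geq X^-_K$. Given these values $a\geq a'$, sample $X^+\geq X^-$ from an ordered coupling of $\nu(\cdot\,|X_K=a)$ and $\nu(\cdot\,|X_K=a')$. Let $T$ and $T'$ count the disagreements inside and outside $K$. With expectations taken over this coupling,
$$
T\leq m,\qquad v_i\,\E T\leq b_i,\qquad v_i\,\E T'=b_i':=\sum_{j\notin K(i)}(\Gamma_t)_{ij}.
$$
Changing first the coordinates in $K$ and then the others, we get
$$
|F(X^+)-F(X^-)|\leq H(X^+)\,T+\tfrac12L_2T^2+L_1T' .
$$
Since $T$ is determined at the first stage,
$$
\E[H(X^+)T]=\E[h(X_K^+)T]\leq\nu(H)\,\E T+m\,\E|h(X_K^+)-\nu(H)| .
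$$
As $v_i\leq\nu\{X_i=1\}$, the product $v_i\,\E|h(X_K^+)-\nu(H)|$ is at most the left side of \eqref{reveal}. Finally $\Cov_\nu(F,X_i)=v_i\,\E[F(X^+)-F(X^-)]$. Altogether,
$$
|\Cov_\nu(F,X_i)|\leq\nu(H)\,b_i+L_1b_i'+3mL_2\sum_{j\in K(i)}b_j .
$$
This is trivially true also when $v_i=0$. A symmetric $0$--$1$ matrix with row sums at most $m$ has operator norm at most $m$, so
\begin{equation}\label{ebound}
e_t\leq L_1|b_t'|+3m^2L_2|b_t| .
\end{equation}

It remains to bound
$$
\E\int_0^\infty|b_t'|^2dt=\sum_{j,k}\Theta_{jk},\qquad
\Theta_{jk}=\E\int_0^\infty\sum_{i\notin K(j)\cup K(k)}(\Gamma_t)_{ij}(\Gamma_t)_{ik}\,dt .
$$
By \eqref{isometry}, $\Theta_{jk}\leq C_{jk}$. For binary variables $(\Gamma_t)_{ij}\leq(\Gamma_t)_{ii}$, and therefore
$$
(\Gamma_t)_{ij}^2\leq(\Gamma_t)_{ii}(\Gamma_t)_{ij}\leq(\Gamma_t^2)_{ij}.
$$
Using \eqref{isometry} again, $\Theta_{jj}\leq\sum_{i\notin K(j)}C_{ij}\leq\omega(s)$. The Cauchy--Schwarz inequality then gives $\Theta_{jk}\leq\omega(s)$ for all $j,k$. Hence
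$$
\sum_{j,k}\Theta_{jk}\leq\sum_{j,k}\min\big(C_{jk},\omega(s)\big)\leq n\,\omega(\omega(s)).
$$
Together with \eqref{ebound} and $\E Q=\sigma^2$, this proves \eqref{H2}.
\end{proof}

\bigskip

We turn to pair interactions, for which the variance may be carried by many small covariances. Write $\xi_i=2u_i-1$. An \emph{Ising ferromagnet} is a measure
$$
\mu(u)\ \propto\ \exp\Big(\sum_{\{i,j\}}J_{ij}\xi_i\xi_j+\sum_ih_i\xi_i\Big),\qquad J_{ij}\geq0,\quad h_i\in\R .
$$
It is monotone. Let $\langle\cdot\rangle_0$ be the mean for the same couplings with $h=0$, and put
$$
J=\max_i\sum_{j\neq i}J_{ij},\qquad \chi=\max_i\sum_j\langle\xi_i\xi_j\rangle_0\geq1 .
$$
Ding, Song and Sun \cite[Theorem 1.1]{dss} proved that, for all external fields,
$$
\mu(\xi_k\,|\,\xi_j=1)-\mu(\xi_k\,|\,\xi_j=-1)\leq2\langle\xi_j\xi_k\rangle_0 .
$$
By Griffiths' inequality the right side can only decrease when edges are deleted. Consider any measure $\nu$ obtained from $\mu$ by deleting edges, changing fields and fixing some spins. In view of \eqref{newman}, for every site $j$ which is not fixed,
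\begin{equation}\label{influence}
\big|\nu(g\,|X_j=1)-\nu(g\,|X_j=0)\big|\leq\chi,\qquad g\in\F .
\end{equation}

The following coupling is in the spirit of disagreement percolation \cite{vdbm} and of the mixture decomposition in \cite{dss}. It uses a Fortuin--Kasteleyn type expansion for two copies, arranged so that the copies remain independent Ising models at every step.

\begin{lemma}\label{explore}
Let $\nu$ be an Ising ferromagnet with couplings $(J_{ij})$ and arbitrary fields. Fix $i\in V$, and let $\nu^+$ and $\nu^-$ be its conditional laws given $X_i=1$ and $X_i=0$. There are a random set $U\subset V$ and random probability measures $\nu_*^+,\nu_*^-$ such that
\begin{enumerate}
\item[(a)] $\E\nu_*^\pm=\nu^\pm$;
\item[(b)] under $\nu_*^+$ all coordinates in $U$ equal $1$, and $\nu_*^-$ is obtained from $\nu_*^+$ by setting them to $0$;
\item[(c)] $\Var\big(\nu_*^\pm(g)\big)\leq5J\chi^2\,\E|U|$ for every $g\in\F$.
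\end{enumerate}
\end{lemma}

\begin{proof}
We run a Markov chain. A state consists of disjoint sets $U\ni i$ and $P$, a configuration $a\in\{0,1\}^P$, and a set of deleted edges. It determines two measures $\lambda^+$ and $\lambda^-$. To obtain them, remove the deleted edges from $\nu$, condition on $X_P=a$, and condition on $X_U\equiv1$ or on $X_U\equiv0$, respectively. Initially $U=\{i\}$, $P$ is empty and no edge is deleted, so $\lambda^\pm=\nu^\pm$.

Suppose that some undeleted edge $e$ with $J_e>0$ joins $U$ to a site $j\notin U\cup P$, and take the first such edge in a fixed order. Let $(\xi,\xi')$ be the spins under $\lambda^+\otimes\lambda^-$. The edge $e$ contributes to their weight the factor
\begin{multline*}
\exp\big(J_e(\xi_j-\xi_j')\big)=e^{-2J_e}+(1-e^{-2J_e})\,\mathbf 1\{\xi_j=\xi_j'\}\\
+(e^{2J_e}-e^{-2J_e})\,\mathbf 1\{\xi_j=1,\ \xi_j'=-1\}.
\end{multline*}
This identity writes $\lambda^+\otimes\lambda^-$ as a mixture of the product measures of four new states: $e$ is deleted, $j$ joins $P$ with value $0$, $j$ joins $P$ with value $1$, or $j$ joins $U$. We move to one of them with probability equal to its weight in the mixture. Then $\lambda^+$ and $\lambda^-$ are measure-valued martingales. The factor above is at most $e^{2J_e}$, so deletion has probability at least $e^{-4J_e}\geq1-4J_e$.

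Each edge is used at most once, so the chain stops. Let $U$ and $\nu_*^\pm$ be the final values. Part (a) is the martingale property. At the end no undeleted edge joins $U$ to a site outside $U\cup P$, which gives (b).

A step changes the law of $X_j$ under $\lambda^\pm$, but not the conditional law of the other coordinates given $X_j$. By \eqref{influence} it changes $\lambda^\pm(g)$ by at most $\chi$. A deletion shifts the field at $j$ by $J_e$. It therefore changes the probability of $\{X_j=1\}$ by at most $\min(1,J_e/2)$, and changes $\lambda^\pm(g)$ by at most $\chi\min(1,J_e/2)$. So the conditional second moment of the increment is at most
$$
\chi^2(J_e/2+4J_e)\leq5\chi^2J_e .
$$
Every edge used touches the final set $U$, so the sum of $J_e$ over all steps is at most $J|U|$. Orthogonality of martingale increments proves (c).
\end{proof}

Here is the second main result.

\begin{theorem}\label{ising}
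For every Ising ferromagnet $\mu$, with arbitrary external fields,
$$
\eta(\mu)\leq c\left(\frac{(1+J)\chi^2}{\sigma}\right)^{1/10}.
$$
\end{theorem}

\begin{proof}
Put $\theta=(1+J)\chi^2$. Fix $t$ and $i$. The measure $\nu=\mu_t$ is an Ising ferromagnet with the same couplings as $\mu$, so Lemma~\ref{explore} applies to it. Until the last paragraph, $\E$ refers to the randomness in that lemma. Write $b=b_t$ and $v_i=\Var_\nu X_i$.

By (b), $|U|=\nu_*^+(S)-\nu_*^-(S)$. Hence (a), (c) and \eqref{influence} give
$$
v_i\,\E|U|=b_i,\qquad \E|U|\leq\chi,\qquad \Var|U|\leq20J\chi^2\,\E|U| .
$$
In particular,
\begin{equation}\label{second}
\E|U|^2\leq20\theta\,\E|U| .
\end{equation}
For $g\in\F$, the Cauchy--Schwarz inequality, (c) and \eqref{influence} give
\begin{align}
\Big|\E\Big[|U|\big(\nu_*^+(g)-\nu(g)\big)\Big]\Big|
&\leq\big|\Cov\big(|U|,\nu_*^+(g)\big)\big|+|\nu^+(g)-\nu(g)|\,\E|U|\notag\\
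&\leq(10J\chi^2+\chi)\,\E|U|\leq10\theta\,\E|U| .\label{decouple}
\end{align}

Let $F=\psi(f)$ and $H=|\psi'(f)|$. By (b) and Taylor's formula, and then by \eqref{second} and \eqref{decouple},
\begin{align*}
|\nu^+(F)-\nu^-(F)|&\leq\E\big[|U|\,\nu_*^+(H)\big]+\tfrac12L_2\,\E|U|^2\\
&\leq\big(\nu(H)+20\theta L_2\big)\,\E|U| .
\end{align*}
Multiplying by $v_i$, we obtain $|\Cov_\nu(F,X_i)|\leq(\nu(H)+20\theta L_2)\,b_i$.

Similarly, for $q=(S-\nu(S))^2$ part (b) gives
$$
\nu^+(q)-\nu^-(q)=\E\Big[2|U|\big(\nu_*^+(S)-\nu(S)\big)-|U|^2\Big].
$$
So $|\Cov_\nu(q,X_i)|\leq40\theta\,b_i$, again by \eqref{second} and \eqref{decouple}.

These bounds hold for all $i$ and $t$. The first shows that $e_t\leq20\theta L_2|b_t|$. The second, with \eqref{qv} for $\mathcal E=V\times V$, shows that $\Var Q\leq(40\theta)^2\sigma^2$. Thus \eqref{H1} and \eqref{H2} hold with $\delta=40\theta/\sigma$, and Theorem~\ref{general} applies.
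\end{proof}

\bigskip

A vanishing defect settles the extremal problems with which we started. The limit in part (c) below is the exact Gaussian bound found by Bobkov \cite{bobkov03}, and the passage from sets to deviations follows the idea of \cite{bobkov03,dz}.

\begin{theorem}\label{dev}
Along any sequence of monotone measures $\mu$ with $\eta(\mu)\to0$, the following statements hold.
\begin{enumerate}
\item[(a)] For fixed $\alpha\in(0,1)$, uniformly in $r\geq0$,
$$
\min_{\mu(A)\geq\alpha}\mu(A^{r\sigma})\to\Phi\big(\Phi^{-1}(\alpha)+r\big).
$$
The smallest ball $B_k$ with $\mu(B_k)\geq\alpha$ gives the same limit for all $r$.
\item[(b)] The subsequential limit laws of $(f-\mu(f))/\sigma$, where $f\in\F$ may vary with $\mu$, are exactly the laws of $g(Z)$, where $g:\R\to\R$ is $1$-Lipschitz and $\E g(Z)=0$.
\item[(c)] For fixed $x>0$, let $a$ be the solution of $\E(Z-a)_+=x$. Then
$$
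D(x\sigma)\to\Phi(a).
$$
The limit is attained by the functions $-d(\cdot,B_k)$ for suitable $k=\mu(S)+(a+o(1))\sigma$.
\end{enumerate}
\end{theorem}

\begin{proof}
Part (a) follows from \eqref{iso}, \eqref{clt} and the identity $B_k^{r}=\{S\leq k+r\}$.

By \eqref{newman} the variables in (b) have variance at most $1$. They are therefore tight and uniformly integrable, and every limit law has mean zero. Let $G$ be a limiting distribution function. Apply \eqref{iso} to the sublevel sets of $f$ and pass to the limit. This gives
$$
G(y+r)\geq\Phi\big(\Phi^{-1}(G(y))+r\big),\qquad r\geq0,\quad G(y)>0,
$$
first at continuity points and then everywhere by right continuity. So the nondecreasing function $g(z)=\inf\{y:G(y)\geq\Phi(z)\}$ is $1$-Lipschitz, and $g(Z)$ has distribution function $G$. Conversely, any $g$ as in (b) is obtained from $f=\sigma g((S-\mu(S))/\sigma)$, by \eqref{clt}.

For (c), choose functions which asymptotically attain $\limsup D(x\sigma)$, and pass to a limit law $g(Z)$ with $g$ nondecreasing. Then $\limsup D(x\sigma)\leq\Prob\{g(Z)\geq x\}$. If the set $\{g\geq x\}$ is not empty, it is a half-line $[-a',\infty)$, and $g(z)\geq x-(-a'-z)_+$ for all $z$. Taking means gives $x\leq\E(Z-a')_+$. Hence $a'\leq a$ and $\Prob\{g(Z)\geq x\}\leq\Phi(a)$.

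For the lower bound take $a'<a$, $k=\lfloor\mu(S)+a'\sigma\rfloor$ and $f=-d(\cdot,B_k)=-(S-k)_+$. By \eqref{clt} and uniform integrability, $\mu(B_k)\to\Phi(a')$ and $-\mu(f)/\sigma\to\E(Z-a')_+>x$. Thus eventually $B_k\subset\{f-\mu(f)\geq x\sigma\}$. It remains to let $a'$ increase to $a$ sufficiently slowly.
\end{proof}

\section{Asymptotically isoperimetric spaces and corollaries}

We now compare the theorems with earlier work and apply them to specific models. In each case where the defect tends to zero, all three conclusions of Theorem~\ref{dev} hold.

For independent coordinates, Harper's theorem was extended to down-sets of the biased cube by Bollob\'as and Leader \cite{bl}. Alon, Boppana and Spencer \cite{abs} found the asymptotic isoperimetric exponent for powers of a graph.

For dependent coordinates, Gaussian concentration was proved by Marton \cite{marton} for contracting Markov chains and by K\"ulske \cite{kulske} under Dobrushin's condition. Chazottes, Gallo and Takahashi \cite{cgt} obtained it from finitary codings, which covers the Ising model for $\beta<\beta_c$. Inequalities of Bobkov type for Gibbs measures are due to Zegarlinski \cite{zeg} under mixing conditions, and to Chen, Chen and Zhang \cite{ccz} under conditions of Dobrushin type. These results also apply to very small sets, which ours do not. They do not give the constant $\sigma$ in \eqref{iso}, and we know of no earlier identification of the limiting profile for a lattice Ising model, even at high temperature.

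The closest sharp result is Newman's theorem \cite{newman80}, which gives the Gaussian limit of $S$ for stationary associated fields with finite susceptibility. Under the lattice condition, which is stronger than association, we obtain a statement about all sets.

\begin{corollary}\label{stationary}
Let $(X_i)_{i\in\Z^d}$ be a stationary binary field whose finite marginals are monotone, and suppose that $0<\sum_i\Cov(X_0,X_i)<\infty$. Let $\mu_V$ be its marginal on a finite set $V$. Then $\eta(\mu_V)\to0$ as $|V|\to\infty$, uniformly over the shape of $V$.
\end{corollary}

\begin{proof}
We have $\sigma^2\geq n\Var X_0>0$ and
$$
\omega(s)\leq\bar\omega(s):=\sum_{i\in\Z^d}\min\big(\Cov(X_0,X_i),s\big).
$$
By dominated convergence, $\bar\omega(s)\to0$ as $s\to0$. In Theorem~\ref{fkg} let first $n\to\infty$ and then $s\to0$.
\end{proof}

The proof does not use the geometry of $\Z^d$, and it works on any countable group, amenable or not.

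Neither monotonicity nor the control of small covariances can simply be dropped from Theorem~\ref{fkg}. The uniform measure on the first-order Reed--Muller code has pairwise independent coordinates, but distinct codewords are at distance at least $n/2$, so \eqref{iso} fails. Next, consider the equal mixture of the two i.i.d.\ measures with parameters $\frac12\pm\kappa/\sqrt n$. It is monotone, and the row sums of $C$ are bounded. For large fixed $\kappa$ the limit law of $(S-\mu(S))/\sqrt n$ has two well separated peaks, and \eqref{iso} fails for the ball of measure about $1/2$.

\bigskip

The basic example is the nearest-neighbour Ising model on $\Z^d$, $d\geq2$, at inverse temperature $\beta$ and constant field $h$. The finite marginals of its plus state are monotone. Its truncated two-point function decays exponentially whenever $(\beta,h)\neq(\beta_c,0)$. For $h=0$ and $\beta<\beta_c$ this is due to Aizenman, Barsky and Fern\'andez \cite{abf}. The last remaining case, $h=0$, $\beta>\beta_c$ and $d\geq3$, was settled by Duminil-Copin, Goswami and Raoufi \cite{dgr}, who also give references for the other cases.

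In the coexistence region Gaussian concentration is false. Moment and stretched-exponential bounds were proved there for sufficiently large $\beta$ in \cite{cckr}; see also \cite{ccr}. Corollary~\ref{stationary} shows that the profile at scale $\sigma$ is nevertheless Gaussian throughout that region.

\begin{corollary}
For the plus state of the Ising model on $\Z^d$, $d\geq2$, at any $(\beta,h)\neq(\beta_c,0)$, we have $\eta(\mu_V)\to0$ as $|V|\to\infty$.
\end{corollary}

Theorem~\ref{ising} needs no stationarity, so it also applies to every realization of a bounded random field.

\begin{corollary}
Let $\beta<\beta_c$. For the Ising model on a finite set $V\subset\Z^d$, with any boundary condition and any fields $|h_i|\leq h_0$,
$$
\eta(\mu)\leq c(d,\beta,h_0)\,|V|^{-1/20}.
$$
\end{corollary}

\begin{proof}
Here $J\leq2d\beta$, and $\chi$ is bounded by \cite{abf} and Griffiths' inequality. The conditional probabilities of a single spin are bounded away from $0$ and $1$. Hence $\sigma^2\geq\sum_i\Var X_i\geq c'|V|$, with $c'=c'(d,\beta,h_0)>0$.
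\end{proof}

For a vertex-transitive ferromagnet in zero field, $\sigma^2=n\chi/4$. This gives a criterion which does not involve the graph.

\begin{corollary}
For vertex-transitive Ising ferromagnets in zero field with bounded $J$, the condition $\chi=o(n^{1/3})$ implies $\eta(\mu)\to0$.
\end{corollary}

Some restriction on $\chi$ is necessary. In the critical Curie--Weiss model $\chi$ has order $n^{1/2}$ and the limit law of $S$ is not Gaussian \cite{en}. We do not know whether $\chi=o(n^{1/2})$ suffices.

\bigskip

Finally we consider the critical point, where the susceptibility is infinite and Gaussian concentration on the scale $\sqrt n$ fails \cite{cgt}. For $d\geq5$ the critical two-point function on $\Z^d$ has order $|i-j|^{2-d}$. The upper bound comes from the infrared bound \cite{fss}, and the lower bound is due to Duminil-Copin and Panis \cite{dcp}. Camia, Jiang and Newman \cite{cjn} showed that, given these bounds, the same order holds in the bulk of a cube with free boundary conditions. For the cube $\{-L,\dots,L\}^d$ we therefore have $\chi=O(L^2)$, while $\sigma^2$ has order $L^{d+2}$. Substituting in Theorem~\ref{ising} gives our last corollary.

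\begin{corollary}
Let $d\geq7$, and let $\mu$ be the critical Ising measure in zero field on $\{-L,\dots,L\}^d$ with free boundary conditions. Then
$$
\eta(\mu)\leq c(d)\,L^{-(d-6)/20}.
$$
\end{corollary}

For $d\geq9$ the infrared bound and the trivial estimate $\sigma^2\geq n/4$ already give $\eta(\mu)\to0$. Our method does not reach the critical point in dimensions $d\leq6$.

\begin{thebibliography}{99}

\bibitem{abf} M. Aizenman, D. J. Barsky and R. Fern\'andez, The phase transition in a general class of Ising-type models is sharp, \emph{J. Stat. Phys.} 47 (1987).

\bibitem{abs} N. Alon, R. Boppana and J. Spencer, An asymptotic isoperimetric inequality, \emph{Geom. Funct. Anal.} 8 (1998).

\bibitem{bm} F. Barthe and B. Maurey, Some remarks on isoperimetry of Gaussian type, \emph{Ann. Inst. H. Poincar\'e Probab. Statist.} 36 (2000).

\bibitem{vdbm} J. van den Berg and C. Maes, Disagreement percolation in the study of Markov fields, \emph{Ann. Probab.} 22 (1994).

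\bibitem{bobkov97} S. G. Bobkov, An isoperimetric inequality on the discrete cube, and an elementary proof of the isoperimetric inequality in Gauss space, \emph{Ann. Probab.} 25 (1997).

\bibitem{bobkov03} S. G. Bobkov, Localization proof of the Bakry--Ledoux isoperimetric inequality and some applications, \emph{Theory Probab. Appl.} 47 (2003).

\bibitem{bl} B. Bollob\'as and I. Leader, Isoperimetric inequalities and fractional set systems, \emph{J. Combin. Theory Ser. A} 56 (1991).

\bibitem{cjn} F. Camia, J. Jiang and C. M. Newman, The effect of free boundary conditions on the Ising model in high dimensions, \emph{Probab. Theory Related Fields} 181 (2021).

\bibitem{chl} M. Capitaine, E. P. Hsu and M. Ledoux, Martingale representation and a simple proof of logarithmic Sobolev inequalities on path spaces, \emph{Electron. Commun. Probab.} 2 (1997).

\bibitem{cckr} J.-R. Chazottes, P. Collet, C. K\"ulske and F. Redig, Concentration inequalities for random fields via coupling, \emph{Probab. Theory Related Fields} 137 (2007).

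\bibitem{ccr} J.-R. Chazottes, P. Collet and F. Redig, On concentration inequalities and their applications for Gibbs measures in lattice systems, arXiv:1610.06502.

\bibitem{cgt} J.-R. Chazottes, S. Gallo and D. Takahashi, Finitary coding and Gaussian concentration for random fields, arXiv:2602.14618.

\bibitem{ccz} Z. Chen, Z. Chen and X. Zhang, Discrete isoperimetric inequalities via curvature, arXiv:2609.24687.

\bibitem{dss} J. Ding, J. Song and R. Sun, A new correlation inequality for Ising models with external fields, \emph{Probab. Theory Related Fields} 186 (2023); arXiv:2107.09243.

\bibitem{dgr} H. Duminil-Copin, S. Goswami and A. Raoufi, Exponential decay of truncated correlations for the Ising model in any dimension for all but the critical temperature, \emph{Comm. Math. Phys.} 374 (2020).

\bibitem{dcp} H. Duminil-Copin and R. Panis, New lower bounds for the (near) critical Ising and $\varphi^4$ models' two-point functions, \emph{Comm. Math. Phys.} 406 (2025).

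\bibitem{dz} D. Dzindzalieta, Extremal Lipschitz functions in the deviation inequalities from the mean, arXiv:1205.6300.

\bibitem{eam} A. El Alaoui and A. Montanari, An information-theoretic view of stochastic localization, \emph{IEEE Trans. Inform. Theory} 68 (2022).

\bibitem{eldan} R. Eldan, Thin shell implies spectral gap up to polylog via a stochastic localization scheme, \emph{Geom. Funct. Anal.} 23 (2013).

\bibitem{en} R. S. Ellis and C. M. Newman, Limit theorems for sums of dependent random variables occurring in statistical mechanics, \emph{Z. Wahrsch. Verw. Gebiete} 44 (1978).

\bibitem{fkg} C. M. Fortuin, P. W. Kasteleyn and J. Ginibre, Correlation inequalities on some partially ordered sets, \emph{Comm. Math. Phys.} 22 (1971).

\bibitem{fss} J. Fr\"ohlich, B. Simon and T. Spencer, Infrared bounds, phase transitions and continuous symmetry breaking, \emph{Comm. Math. Phys.} 50 (1976).

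\bibitem{harper} L. H. Harper, Optimal numberings and isoperimetric problems on graphs, \emph{J. Combin. Theory} 1 (1966).

\bibitem{holley} R. Holley, Remarks on the FKG inequalities, \emph{Comm. Math. Phys.} 36 (1974).

\bibitem{kr} S. Karlin and Y. Rinott, Classes of orderings of measures and related correlation inequalities I, \emph{J. Multivariate Anal.} 10 (1980).

\bibitem{kulske} C. K\"ulske, Concentration inequalities for functions of Gibbs fields with application to diffraction and random Gibbs measures, \emph{Comm. Math. Phys.} 239 (2003).

\bibitem{marton} K. Marton, Bounding $\bar d$-distance by informational divergence: a method to prove measure concentration, \emph{Ann. Probab.} 24 (1996).

\bibitem{newman80} C. M. Newman, Normal fluctuations and the FKG inequalities, \emph{Comm. Math. Phys.} 74 (1980).

\bibitem{newman83} C. M. Newman, A general central limit theorem for FKG systems, \emph{Comm. Math. Phys.} 91 (1983).

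\bibitem{zeg} B. Zegarlinski, Isoperimetry for Gibbs measures, \emph{Ann. Probab.} 29 (2001).

\end{thebibliography}

\end{document}
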